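# Facets of the continuous knapsack set can have $(1-o(1))2^n$ distinct coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous knapsack set, defined by one inequality in $n$ non-negative integer variables and any number of bounded continuous variables. Dash, Günlük and Wolsey proved that the continuous variables have at most $2^n-n$ distinct non-zero coefficients in a facet-defining inequality, and exhibited a facet with two. We first lower their bound to $2^n-2n+1$. Our main result is that the leading term is exact: there are facets with $(1-o(1))2^n$ distinct non-zero coefficients. The proof combines a construction of empty lattice polytopes with mixing on the space of lattices, and does not bound the size of the data. Finally, an explicit example shows that the maximum for $n=3$ is exactly 3.

## 1 Introduction

This paper concerns the set
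$$S=\{(x,y)\in\mathbb R^m\times\mathbb Z^n:\ ex+cy\ge b,\ 0\le x\le u,\ y\ge0\},$$
where $e$ is the all-ones vector and $u,c,b$ are positive and rational. Let $f(n)$ be the largest number of distinct non-zero entries of $\alpha$ in a facet-defining inequality $\alpha x+\gamma y\ge\beta$ of $\mathrm{conv}(S)$, over all choices of $m,u,c,b$. Variables with equal coefficients can be aggregated, so $f(n)$ is the number of continuous variables that the aggregated relaxations may need in order to produce every facet.

Dash, Günlük and Wolsey [5] proved that $f(n)\le 2^n-n$, that $f(2)=1$, and that $f(3)\ge2$. We show that
$$(1-o(1))\,2^n\ \le\ f(n)\ \le\ 2^n-2n+1. \tag{1}$$
In other words, their bound is never attained for $n\ge2$, but it cannot be improved by any constant factor.

We prove the upper bound in Section 2. There we also reduce the lower bound to finding positive vectors $c,\gamma$ and numbers $s_0,t_0$ such that
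$$\{y\in\mathbb Z^n_+:\ cy\ge s_0,\ \gamma y\le t_0\} \tag{2}$$
has almost $2^n$ points, whose images $(cy,\gamma y)$ form an increasing, strictly concave chain.

There are two obstacles. First, these points must be the vertices of a lattice polytope with no other integer points, and no four of them may form a parallelogram. The usual way to build such polytopes, by repeatedly placing two of them in adjacent lattice hyperplanes, leaves at most three points in each of $2^{n-2}$ planes. It therefore cannot pass $\frac34 2^n$. We overcome this in Section 3.

Second, the resulting polytopes have many facets, whereas (2) has only $n+2$ inequalities. In Section 4 we remove the surplus inequalities while doubling the number of points with each new dimension. Finally, in Section 5, we show that $f(3)=3$.

### 1.1 Related Literature

The equality $f(1)=1$ goes back to the residual capacity inequalities of Magnanti, Mirchandani and Vachani [11]. Wolsey and Yaman [15] showed that one coefficient suffices for every $n$ when the capacities are divisible. Facets with unequal coefficients appear in Richard, de Farias and Nemhauser [13] and in [5]. We know of no published exponential lower bound on $f(n)$.

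The bound in [5] rests on the parity argument behind the theorem of Doignon, Bell and Scarf [6, 4, 14], and so does our refinement. Garber [7] used that theorem to bound the size of empty polygons in cut-and-project sets, a closely related question. Kortenkamp, Richter-Gebert, Sarangarajan and Ziegler [10] constructed 0/1-polytopes whose planar shadows have exponentially many vertices. By the parallelogram obstacle, 0/1-polytopes cannot give (1).

Describing a fixed set of integer points by few inequalities is the subject of relaxation complexity [9, 2]. For example, Kaibel and Weltge [9] describe $\{0,1\}^d$ by $d+1$ inequalities. In Section 4 we instead allow the set to change and keep only its planar image, approximately. Approximation of arbitrary lattices and homogeneous dynamics were applied to knapsacks earlier by Aliev and Gruber [1] and Marklof [12], respectively.

## 2 Facets and concave chains

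### 2.1 Basic properties

Call a finite set $Y\subset\mathbb Z^d$ *bare* if all its points are vertices of $\mathrm{conv}(Y)$ and $\mathrm{conv}(Y)\cap\mathbb Z^d=Y$. Subsets of bare sets are bare. Two points of a bare set cannot have an integral midpoint, so a bare set of affine dimension $k$ has at most $2^k$ points.

A *chain* is a finite family of points $(s_i,t_i)$ that can be ordered so that $s_1<\dots<s_N$ and the slopes between consecutive points strictly decrease. In particular, no point is repeated. The chain is *increasing* if these slopes are positive. Both properties survive small perturbations.

Suppose $0<\alpha_1<\dots<\alpha_m$ and $s\ge b-eu$. Let $x(s)$ be the unique minimizer of $\alpha x$ subject to $ex\ge b-s$ and $0\le x\le u$. It is found by filling $x_1,x_2,\dots$ in order. Thus $x(s)$ is continuous and piecewise affine. It vanishes for $s\ge b$, and on the $i$th piece to the left of $b$ only $x_i$ varies.

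We use the following consequence of Lemmas 2.1, 2.7, 2.8 and Theorem 2.6 of [5].

**Lemma 2.1** ([5]). *Let $m=f(n)\ge2$. There is a set $S$ with $m$ continuous and $n$ integer variables that has a facet $\alpha x+\gamma y\ge\beta$ with $0<\alpha_1<\dots<\alpha_m$ and $\gamma>0$. This facet contains $m+n$ affinely independent points of $S$ whose $y$-parts are distinct and form a bare set.*

### 2.2 Improving the upper bound

**Theorem 2.2.** *For all $n\ge1$, $f(n)\le2^n-2n+1$.*

*Proof.* We may assume $m=f(n)\ge2$. Take the facet and the bare set $Y$ from Lemma 2.1.

We first show that $c$ and $\gamma$ are linearly independent. Suppose $\gamma=\kappa c$. Every point of $S$ on the facet has $x=x(cy)$ and $\psi(cy)=\beta$, where $\psi(s)=\alpha x(s)+\kappa s$. The function $\psi$ is convex and its pieces have distinct slopes. Hence $\psi(s)=\beta$ has at most two solutions, or all its solutions lie in one piece. In either case the $x$-parts of the points are collinear. But these points span a hyperplane that projects onto $\mathbb R^m$, since $\gamma\ne0$. This contradicts $m\ge2$.

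Now let
$$K=\{y\in\mathbb R^n:\ ex+cy\ge b \text{ and } \alpha x+\gamma y\le\beta \text{ for some } 0\le x\le u\},$$
and define $K'$ in the same way with $\alpha x+\gamma y<\beta$. We do not require $y\ge0$ here. Validity of the facet gives $Y\subset K\setminus K'$.

Suppose $Z\subset K'$ is such that $Y\cup Z$ is bare and $|Z|\le n-2$. We show that $Z$ can be enlarged by one point. For each $z\in Z$ choose a linear form $a_z$ whose unique minimizer over $Y\cup Z$ is $z$. After a perturbation, $c$, $\gamma$ and the $a_z$ are linearly independent. Hence some $r\in\mathbb Z^n$ has $cr>0$, $\gamma r<0$ and $a_zr>0$ for all $z$. The set
$$R=\{y\in K':\ a_zy>a_zz\ \text{ for all } z\in Z\}$$
contains $Y+r$ and is disjoint from $Y\cup Z$.

Choose $v\in R\cap\mathbb Z^n$ so that $\mathrm{conv}(Y\cup Z\cup\{v\})$ has as few integer points as possible. As $Y\cup Z$ is bare, $v$ is a vertex of this hull. Every convex combination with positive weight on $v$ lies in $R$, so the points of $Y\cup Z$ remain vertices. Any further integer point of the hull would lie in $R$ and be a better choice than $v$. Thus $Y\cup Z\cup\{v\}$ is bare.

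Starting from $Z=\emptyset$, we reach a bare set with $(m+n)+(n-1)$ points. This number is at most $2^n$. ∎

### 2.3 Facets obtainable from chains

We start with a selection lemma.

**Lemma 2.3.** *Consider a sequence of $2^{k+1}-2$ vectors in which, for each $l\le k$, any $2^{l+1}-2$ consecutive vectors have rank at least $l$. Then it contains $k$ linearly independent vectors, no two of which are consecutive.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, apply induction to the first $2^k-2$ vectors and to the last $2^k-2$ vectors. This gives two selections of size $k-1$. If their spans differ, add a suitable vector of one to the other. Otherwise some vector of the sequence lies outside their common span, and we add it to the selection in the opposite half. ∎

**Theorem 2.4.** *Let $n\ge3$ and let $c,\gamma>0$ be rational. Suppose that the set (2) has $N\ge2^{n-1}+2$ points and that their images $(cy,\gamma y)$ form an increasing chain. Then $f(n)\ge N-n$.*

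*Proof.* List the points as $y^1,\dots,y^N$, with images $(s_i,t_i)$ in increasing order. They form a bare set. Let $\lambda_i$ be the affine function whose graph passes through $(s_i,t_i)$ and $(s_{i+1},t_{i+1})$.

For $2\le j\le N-3$, the functions $\lambda_{j-1}$ and $\lambda_{j+1}$ agree at a point $\sigma_j\in(s_j,s_{j+1})$. Let $y^-_j$ be the point with $cy=\sigma_j$ on the line through $y^{j-1}$ and $y^j$. Let $y^+_j$ be the corresponding point on the line through $y^{j+1}$ and $y^{j+2}$. Then $r_j=y^+_j-y^-_j$ satisfies $cr_j=\gamma r_j=0$, and
$$y^{j+2}\in\mathrm{aff}(y^{j-1},y^j,y^{j+1})+\mathbb Rr_j .$$
If $2^{l+1}-2$ consecutive vectors $r_j$ had rank less than $l$, then $2^{l+1}+1$ of the points would lie in an affine space of dimension at most $l+1$. This is impossible in a bare set. By Lemma 2.3, there is a set $J$ of $n-2$ pairwise non-consecutive indices for which the $r_j$ are linearly independent.

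For $s\ge s_1$ define
$$h(s)=\min\big(\{t_N\}\cup\{\lambda_i(s):\ 1\le i\le N-2,\ i\notin J\}\big).$$
Then $h(s_i)=t_i$ for all $i$, and $h$ becomes constant at a point $b\in(s_{N-1},s_N)$. To the left of $b$ it has $m=N-n$ pieces, each containing two of the $s_i$. From right to left, let their lengths be $u_1,\dots,u_m$ and their slopes $0<\alpha_1<\dots<\alpha_m$. These data define a set $S$, and $\alpha x(s)=t_N-h(s)$. We claim that
$$\alpha x+\gamma y\ge t_N \tag{3}$$
defines a facet of the full-dimensional polyhedron $\mathrm{conv}(S)$.

Any $(x,y)\in S$ has $cy\ge b-eu=s_1\ge s_0$. So either $\gamma y>t_0\ge t_N$, or $y=y^i$ for some $i$ and $\alpha x\ge t_N-t_i$. Hence (3) is valid, and it is tight at the points $(x(s_i),y^i)$.

Suppose that these points also satisfy $\alpha'x+\gamma'y=\beta'$. Put $h'(s)=\beta'-\alpha'x(s)$. This function is continuous, is affine on each piece of $h$, and has $h'(s_i)=\gamma'y^i$. For $j\in J$ it follows that $\gamma'y_j^-=h'(\sigma_j)=\gamma'y_j^+$, so $\gamma'r_j=0$. Therefore $\gamma'$ is a linear combination of $c$ and $\gamma$.

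After subtracting a multiple of (3), we may assume $\gamma'=\kappa c$. The piece containing $s_{N-2}$ and $s_{N-1}$ gives $h'(b)=\kappa b$, while $h'(b)=h'(s_N)=\kappa s_N$. Thus $\kappa=0$. Now $h'$ vanishes at two points of each piece to the left of $b$, so $\alpha'=0$ and $\beta'=0$. ∎

## 3 Lifted chains with almost $2^d$ points

In this section we ignore the number of inequalities. Two coordinates of $\mathbb R^d$ are designated as $s$ and $t$, and $\pi$ is the projection onto them. A *lifted chain* is a bare set $X\subset\mathbb Z^d$ such that the points $\pi(x)$, $x\in X$, form a chain. Let $\chi(d)\le2^d$ be the largest size of a lifted chain. We prove that $\chi(d)/2^d\to1$.

### 3.1 Joining chains

A *shear* is a map $(s,t)\mapsto(s+\kappa,\ t+\lambda s+\mu)$ with integers $\kappa,\lambda,\mu$. We call $\kappa$ its *shift*. Shears preserve chains and, acting on the two designated coordinates, lifted chains.

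**Lemma 3.1.** *Finitely many chains in $\mathbb Z^2$ can be sheared so that together they form one increasing chain. The shifts may be prescribed, provided that they make the $s$-intervals of the chains disjoint.*

*Proof.* Treat the chains from left to right. Lower the next chain until the edge joining it to the previous one has smaller slope than all earlier edges. Then, keeping its first point fixed, decrease its slopes below that of the joining edge. At the end, one common shear makes all slopes positive. ∎

Let $X\subset\mathbb Z^d$ be a lifted chain and let $B\subset\mathbb Z^k$ be bare. For suitable shears $A_\beta$, the set
$$\bigcup_{\beta\in B}(A_\beta X)\times\{\beta\} \tag{4}$$
is a lifted chain, since an integral convex combination of its points can use only one $\beta$. In particular $\chi(d+1)\ge2\chi(d)$, so the limit $\rho=\lim_d\chi(d)/2^d\le1$ exists.

### 3.2 Filling the unused parity classes

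Let $O\subset\mathbb R^k$ be a non-empty polytope. For $g\ge k$ we identify it with $O\times\{0\}\subset\mathbb R^g$. A finite set $Y\subset\mathbb Z^g$ is *free over* $O$ if, whenever a convex combination
$$\lambda_0o+\sum_{y\in Y}\lambda_yy\qquad(o\in O)$$
is integral, one of its weights equals 1.

We say that $O$ has *defect at most* $\kappa$ if, for some $g\ge k$, it has a free set of at least $2^g-\kappa$ points in $\mathbb Z^g$. The same then holds for all larger $g$, because $(Y\times\{0\})\cup(\{0,1\}^g\times\{1\})$ is again free.

**Lemma 3.2.** *If $O\subset\{y\in\mathbb R^k: a_0<ay<a_0+1\}$ with $a,a_0$ integral, then $O$ has a free set of $2^k$ points in $\mathbb Z^k$.*

*Proof.* After an affine unimodular transformation, $O\subset\{0<y_1<1\}$. Then $\{0,1\}^k$ is free over $O$. ∎

**Lemma 3.3.** *Let $T\subseteq\{0,1\}^k$. Suppose that for each $y\in T$ the polytope $(O+y)/2$ has no integer point and has defect 0. Then $O$ has defect at most $2^k-|T|$.*

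*Proof.* Choose $g\ge k$ so that each of these polytopes has a free set of $2^g$ points in $\mathbb Z^g$. Let $y^1,\dots,y^R$ be the points of $T\times\{0\}$ together with the points of $\{0,1\}^g$ that are non-zero in one of the last $g-k$ coordinates. Thus $R=2^g-2^k+|T|$.

The sets $O_i=(O+y^i)/2$ and $O_{ij}=\{(y^i+y^j)/2\}$, $i<j$, contain no integer points. By hypothesis or by Lemma 3.2, they have free sets $Y_i,Y_{ij}\subset\mathbb Z^g$ of size $2^g$. Let $Y\subset\mathbb Z^g\times\mathbb Z^R$ consist of

- the points $(y^i,2e_i)$, where $e_i$ is the $i$th unit vector;
- the sets $Y_i\times\{e_i\}$ and $Y_{ij}\times\{e_i+e_j\}$;
- the sets $\{0,1\}^g\times\{z\}$ for all $z\in\{0,1\}^R$ with at least three ones.

Then $|Y|=R+(2^R-1)2^g=2^{g+R}-(2^k-|T|)$.

Let $(v,z)$ be an integral convex combination of $Y$ and a point of $O$. If $z=0$, all the weight is on $O$. If some $z_i=2$, all of it is on $(y^i,2e_i)$. Otherwise $z$ is a 0/1-vector with support $I\ne\emptyset$, and only points whose second part is supported in $I$ have positive weight.

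*Case 1: $|I|\ge3$.* Comparing the sums of the last $R$ coordinates shows that all the weight is on $\{0,1\}^g\times\{z\}$, hence on one point.

*Case 2: $I=\{i,j\}$.* The same comparison leaves only $Y_{ij}\times\{e_i+e_j\}$, $(y^i,2e_i)$ and $(y^j,2e_j)$. The last two have equal weights. So $v$ is a convex combination of $O_{ij}$ and $Y_{ij}$. As $Y_{ij}$ is free and $O_{ij}$ has no integer point, all the weight is on one point of $Y_{ij}$.

*Case 3: $I=\{i\}$.* The weights on $O$ and on $(y^i,2e_i)$ are equal. So $v$ is a convex combination of a point of $O_i$ and $Y_i$, and we conclude as in Case 2. ∎

**Theorem 3.4.** *If the integer points of $O$ lie in $\kappa$ residue classes modulo 2, then $O$ has defect at most $\kappa$.*

*Proof.* First suppose that $O$ has no integer point. Then neither does $O_{j,y}=2^{-j}(O+y)$, for any $j\ge0$ and $y\in\mathbb Z^k$.

There is a finite set $A$ of integer vectors such that, for each $v\in\mathbb Z^k$, some $a\in A$ is positive on $O-v$. Indeed, the vectors $\pm e_i$ handle all but finitely many $v$. Let $\Delta$ be the diameter of $O$ in the maximum norm, and fix $j$ with $2^{-j}\Delta\|a\|_1<1$ for all $a\in A$.

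We claim that Lemma 3.2 applies to every $O_{j,y}$. This is clear if the range of some coordinate on $O_{j,y}$ contains no integer. Otherwise $O_{j,y}$ lies within distance $2^{-j}\Delta$ of an integer point $v$. Choose $a\in A$ positive on $O-(2^jv-y)$. Then $0<a(o-v)<1$ for all $o\in O_{j,y}$, which proves the claim.

Since $(O_{i,y}+y')/2=O_{i+1,\,y+2^iy'}$, downward induction on $i$, using Lemma 3.3 with $T=\{0,1\}^k$, shows that $O=O_{0,0}$ has defect 0.

In general, let $T$ consist of the 0/1-vectors in the residue classes that $O$ misses. For $y\in T$ the polytope $(O+y)/2$ has no integer point, so it has defect 0. Now apply Lemma 3.3. ∎

### 3.3 A chain that uses almost every class twice

Fix $M\ge1$. In $\mathbb Z^M$ put
$$v^i=e_1+\dots+e_i\quad(0\le i\le M),\qquad w^i=v^{i-1}-e_i\quad(1\le i\le M),$$
so that $v^{i-1}=(v^i+w^i)/2$. Let $O$ be the convex hull of these $2M+1$ points, and lift them to
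$$C=\{(v^i,2i):0\le i\le M\}\cup\{(w^i,2i-5):1\le i\le M\}.$$

**Lemma 3.5.**

*(a) The integer points of $O$ are the $v^i$ and $w^i$. They lie in $M+1$ classes modulo 2.*

*(b) $\mathrm{conv}(C)\cap\mathbb Z^{M+1}=C$.*

*(c) There is an affine function $\sigma$ with integer coefficients such that the points $(\sigma(q),t)$, $(q,t)\in C$, form a chain.*

*Proof.* (a) Let $O_j=\mathrm{conv}(w^{j+1},\dots,w^M,v^M)$, so that $O_0=O$ and $O_M=\{v^M\}$. Let $q$ be an integer point of $O_j$ with $j<M$. If $q_{j+1}=-1$, then $q=w^{j+1}$. If $q_{j+1}=1$, then $q\in O_{j+1}$. If $q_{j+1}=0$, then $w^{j+1}$ has weight $1/2$, all later coordinates lie in $[-1/2,1/2]$, and so $q=v^j$. Finally, $w^i\equiv v^i \pmod 2$.

(b) The points $w^1,\dots,w^M,v^M$ are affinely independent. Let $\tau$ be the affine function that gives their heights in $C$. The numbers $\eta_i=2i-\tau(v^i)$ satisfy $\eta_M=0$ and $\eta_{i-1}=(\eta_i+1)/2$. Hence $0\le t-\tau(q)<1$ on $\mathrm{conv}(C)$. So $\mathrm{conv}(C)$ has at most one integer point above each integer point of $O$.

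(c) Define $\sigma$ by $\sigma(v^i)=7^i5^{M-i}$. Its coefficients are integers, and $\sigma(w^i)=\frac35\sigma(v^{i-1})$. Hence $\sigma(q)=5^M\varphi(t)$ on $C$, where
$$\varphi(2j)=(7/5)^j,\qquad \varphi(2j+1)=\tfrac{147}{125}(7/5)^j\qquad(j\in\mathbb Z).$$
The successive increments of $\varphi$ are $\frac{22}{125}(7/5)^j$ and $\frac{28}{125}(7/5)^j$. They are positive and strictly increasing, because $22<28<22\cdot\frac75$. The points of $C$ have distinct heights, so the claim follows. ∎

**Theorem 3.6.** $\rho=1$.

*Proof.* By Lemma 3.5(a) and Theorem 3.4, for some $g$ there is a set $Y\subset\mathbb Z^g$ of $2^g-M-1$ points that is free over $O$. Let $D\ge2$, and let $X\subset\mathbb Z^{D+1}$ be a lifted chain of size $\chi(D+1)$.

Choose an integer $H>D$ larger than the length of the interval $\sigma(O)$. The vector $(2^iH+1)_{i=1}^D$ has coprime entries, so it is the first row of a unimodular matrix. Let $B$ be the image of $\{0,1\}^D$ under this matrix. Then $B$ is bare, and the first coordinates of its points differ pairwise by at least $2H-D>H$.

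We use coordinates $(q,s,t,z)\in\mathbb Z^g\times\mathbb Z^2\times\mathbb Z^{D-1}$. Consider the union of the sets
$$\{y\}\times A_yX\qquad(y\in Y),$$
$$C_\beta=\{(q,\ A_\beta(\sigma(q),t),\ \beta'):(q,t)\in C\}\qquad(\beta=(\beta_1,\beta')\in B).$$
Here $A_y$ and $A_\beta$ are shears, and $A_\beta$ has shift $\beta_1$. By Lemma 3.1 we can choose them so that the union projects to a chain. In particular, all its points are vertices of its convex hull.

Take an integral convex combination of these points. Since $Y$ is free over $O$, it uses either a single set $\{y\}\times A_yX$ or only the sets $C_\beta$. In the first case it belongs to that set. In the second case $(s-\sigma(q),z)$ is an integral convex combination of points of $B$. So only one $C_\beta$ is used, and the point belongs to $C_\beta$ by Lemma 3.5(b).

The union is therefore a lifted chain, and
$$\chi(g+D+1)\ge(2^g-M-1)\,\chi(D+1)+(2M+1)\,2^D .$$
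Dividing by $2^{D+1}$ and letting $D\to\infty$ gives $(M+1)\rho\ge M+\frac12$. As $M$ is arbitrary, $\rho=1$. ∎

## 4 Realizing chains in a knapsack

We now pass from lifted chains to sets of the form (2). We use the following consequence of the Howe–Moore theorem [8]; see also [3, Chapter III].

**Theorem 4.1.** *Let $\mathcal U,\mathcal U'$ be non-empty open sets in the space of lattices of a fixed covolume in $\mathbb R^d$, $d\ge2$. Every linear map $T$ with $|\det T|=1$ and sufficiently large norm maps some lattice of $\mathcal U$ to a lattice of $\mathcal U'$.*

Indeed, $SL_d(\mathbb R)$ acts mixingly on $SL_d(\mathbb R)/SL_d(\mathbb Z)$, and non-empty open sets have positive invariant measure. The case $\det T=-1$ follows by composing with a fixed reflection.

### 4.1 Systems and grids

A *system* $P$ has variables $p=(s,t)\in\mathbb R^2$ and $w\in\mathbb R^a$, and further variables $y_j$ partitioned into non-empty *groups* $J_i$. Its constraints are
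$$y\ge0,\qquad \sum_{j\in J_i}y_j=\ell_i(p,w)\ \text{ for all } i,$$
where the affine function $\ell_i$ is the *total* of the group. We freely rescale the $y_j$ and the totals by positive factors.

Let $V(P)$ be the affine space defined by the equations. Its dimension is the *dimension* of $P$. Let $Q=\{(s,t):s\ge0,\ t\le0\}$, and let $P_Q$ be the set of solutions of $P$ with $p\in Q$.

A system is *standard* if $a\ge1$ and its groups are as follows:

- one group, the *floor*, has total $t-s+\kappa$ for some $\kappa>0$;
- $a+1$ groups, the *frame*, have as totals the barycentric coordinates of $w$ with respect to a simplex $\Sigma\subset\mathbb R^a$;
- the remaining *side groups* have totals that do not depend on $p$.

A system is *final* if $a=0$ and its only group is a floor. In both cases $P_Q$ is compact.

A *grid* is a translate of a full-rank lattice in $V(P)$. We say that $P$ *carries $N$ points on $r$ grids* if there are grids $\Lambda_1,\dots,\Lambda_r$ of equal covolume such that

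1. each point of $\Lambda_i\cap P_Q$ satisfies all the inequalities defining $P_Q$ strictly;
2. the $p$-parts of these points, over all $i$, form an increasing chain of $N$ points.

By compactness, conditions 1 and 2 survive small perturbations of the grids and of the inequalities. Our goal is a final system with one grid.

### 4.2 Halving the number of grids

Throughout this subsection, $P$ is standard or final and carries $N$ points on $2r$ grids. We write $\bar\phi$ for the linear part of an affine map $\phi$.

**Lemma 4.2.** *Suppose that for each small $\epsilon>0$ we have a system $P^\epsilon$, an affine function $z$ on $V(P^\epsilon)$, and affine bijections $\phi_k:V(P)\to\{z=k\}$, $k=0,1$, that preserve $p$. Assume the following.*

*(i) $-1<z<2$ on $P^\epsilon_Q$.*

*(ii) For each $k$, the inequalities of $P^\epsilon$, pulled back by $\phi_k$ and suitably scaled, converge to those of $P$ as $\epsilon\to0$. One extra inequality is allowed if it holds strictly wherever the others and $p\in Q$ hold.*

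*(iii) The map $T=\bar\phi_1^{-1}\bar\phi_0$ has $|\det T|=1$, and $\|T\|\to\infty$ as $\epsilon\to0$.*

*Then for small $\epsilon$ the system $P^\epsilon$, whose dimension is one more than that of $P$, carries $N$ points on $r$ grids.*

*Proof.* Pair the grids, and write a typical pair as $o_0+L_0$ and $o_1+L_1$. Fix a neighbourhood of each of the $2r$ lattices among the lattices of the same covolume. Take these so small that conditions 1 and 2 hold for all choices of lattices from them, with the inequalities in (ii), for all small $\epsilon$.

By Theorem 4.1, for small $\epsilon$ we can change the lattices within these neighbourhoods so that $TL_0=L_1$ in every pair. Then $\bar\phi_0L_0=\bar\phi_1L_1$, and we replace the pair by
$$\phi_0(o_0)+\bar\phi_0L_0+\mathbb Z\big(\phi_1(o_1)-\phi_0(o_0)\big).$$
The $r$ new grids have equal covolume, and $z$ is integral on them. By (i), only the levels $z=0$ and $z=1$ meet $P_Q^\epsilon$. These levels are $\phi_0(o_0+L_0)$ and $\phi_1(o_1+L_1)$. ∎

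We apply this lemma in two ways. The first uses the familiar big-$M$ model of a disjunction.

**Lemma 4.3** (Enlarging a group). *Let $J$ be the floor or a side group, with $|J|\ge3$. By adding one variable to $J$ and a suitable positive constant to its total, we obtain a system that carries $N$ points on $r$ grids.*

*Proof.* Let $1,2,3\in J$, and let $\ell$ be the total of $J$. Choose $G\ge1$ with $\ell\le G$ on $Q\times\Sigma$, or on $Q$ if $P$ is final. Put $\lambda=1/\epsilon>1$, $H=3\lambda G$ and $g=\ell-\sum_{j\in J\setminus\{1,2,3\}}y_j$.

The equation of $J$ reads $y_3=g-y_1-y_2$. Introduce $y_0\ge0$ and $z$, and replace this equation by
$$y_3=g-y_1-y_2+Hz,\qquad y_0=g-\lambda y_1-y_2/\lambda+H(1-z).$$
Adding the two equations eliminates $z$. After rescaling the variables, this gives a group with total $\ell+H/2$, and defines $P^\epsilon$. On $P^\epsilon_Q$ we have $g\le G<H$, so $y_3\ge0$ and $y_0\ge0$ imply (i).

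Let $\phi_0$ keep all the old variables. Let $\phi_1$ give $(y_1,y_2,y_0)$ the values $(y_1/\lambda,\lambda y_2,y_3)$, and keep all variables other than $y_1,y_2,y_3$. In each case the equations determine the one remaining variable, and on $P_Q$ its value is at least $H-2\lambda G>0$. This gives (ii).

In coordinates on $V(P)$ that omit $y_3$, the map $T$ multiplies $y_1$ by $\lambda$ and $y_2$ by $1/\lambda$, and fixes the rest. This gives (iii). ∎

**Lemma 4.4** (Removing a group). *Let $P$ be standard, and let $I$ be a set of groups that contains the frame but not the floor. Let $J_0\notin I$ be a group with as many variables as all the groups of $I$ together.*

*(a) If $J_0$ is a side group, we obtain a standard system by deleting $J_0$, doubling the size of each group of $I$, and perturbing the totals in $I$.*

*(b) If $J_0$ is the floor and there are no side groups, we obtain a final system.*

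*In both cases the dimension grows by one and the new system carries $N$ points on $r$ grids.*

*Proof.* A large constant minus the sum of the side totals in $I$ is positive on $\Sigma$, and so is a positive combination of the frame totals. We may therefore rescale so that the totals in $I$ sum to 1. Call the variables of these groups $q_1,\dots,q_h$, and those of $J_0$ $y_1,\dots,y_h$. Thus $\sum q_j=1$ and $\sum y_j=\ell_0$.

To form $P^\epsilon$, delete $J_0$ and replace each $q_j$ by two variables $q^0_j,q^1_j$ in the same group. For each $J_i\in I$, replace $\ell_i$ by $\ell_i+2\epsilon|J_i|\ell_0/h$. Then
$$\sum_j(q_j^0+q_j^1)=1+2\epsilon\ell_0. \tag{5}$$
In case (a), for small $\epsilon$ the new frame defines a simplex close to $\Sigma$, so $P^\epsilon$ is standard. In case (b), the frame equations determine $w$, and eliminating $w$ leaves only (5). So $P^\epsilon$ is final. In both cases $\ell_0$ is bounded above on $P^\epsilon_Q$, uniformly for small $\epsilon$.

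Put $z=\sum q^0_j-\epsilon\ell_0$. By (5), $1-z=\sum q^1_j-\epsilon\ell_0$, and (i) follows. Define $\phi_k$ by
$$q_j^k=\epsilon y_j,\qquad q_j^{1-k}=q_j+2\epsilon\ell_0/h-\epsilon y_j,$$
keeping all other variables. This is an affine bijection onto $\{z=k\}$, and the formulas give (ii).

The map $T$ replaces each $y_j$ by $q_j/\epsilon+2\bar\ell_0/h-y_j$ and fixes the other variables. It is an involution, so $|\det T|=1$. Some $q_j$ is non-constant on $V(P)$, so $\|T\|\to\infty$. This gives (iii). ∎

### 4.3 The initial system

The point of the next lemma is that $d$ and $F$ do not depend on $r$.

**Lemma 4.5.** *For every $\delta\in(0,1)$ there are integers $d\ge10$, $F$ and $N_0\ge(1-\delta)2^d$ with the following property. For every $r\ge1$, some standard system of dimension $d$, with $a=d-8$ and at most $F$ groups, carries $rN_0$ points on $r$ grids. Its floor and two of its side groups have three variables each, and every other group has one.*

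*Proof.* By Theorem 3.6, there is a lifted chain in some $\mathbb Z^{d_0}$ with at least $(1-\delta/2)2^{d_0}$ points. Add eight blocks of $j\ge2$ coordinates each, and let $\mu_k$ be the average of the coordinates in block $k$. Let $B$ be the set of vectors in $\{0,1\}^{8j}$ with $2/5\le\mu_k\le3/5$ for all $k$. For large $j$ we have $|B|\ge(1-\delta/2)2^{8j}$. Construction (4) now gives a lifted chain $X\subset\mathbb Z^d$, $d=d_0+8j$, of size $N_0\ge(1-\delta)2^d$.

Given $r$, choose shears $A_1,\dots,A_r$ so that the sets $A_i\pi(X)$ form one increasing chain. After a translation, this chain lies in the interior of $Q$. Choose $\kappa$ so that $s-t<\kappa/9$ on it.

Let $h_k$ be the indicator vector of block $k$, except that $h_7$ also has $s$-coordinate $H$ and $h_8$ also has $t$-coordinate $H$. The large number $H$ is chosen below. Let $\omega:\mathbb R^d\to\mathbb R^{d-8}$ be a linear map whose kernel is spanned by $h_1,\dots,h_8$, and put $W=\omega(\mathrm{conv}X)$. The maps
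$$\Phi_i(x)=(p,w,y_1,\dots,y_6)=\big(A_i\pi(x),\ \omega(x),\ \mu_1(x)-\tfrac13,\ \dots,\ \mu_6(x)-\tfrac13\big)$$
are affine bijections with the same determinant. Our grids are $\Phi_i(\mathbb Z^d)$. Consider the constraints $p\in Q$, $w\in W$, $y\ge0$ and
$$y_1+y_2\le\tfrac35,\qquad y_3+y_4\le\tfrac35,\qquad y_5+y_6\le\tfrac35\Big(1+\frac{t-s}\kappa\Big). \tag{6}$$
For $x\in X$ we have $1/15\le y_k\le4/15$. So $\Phi_i(x)$ satisfies all these constraints, and all except $w\in W$ strictly.

Conversely, suppose that $x\in\mathbb Z^d$ and that $\Phi_i(x)$ satisfies them. Then $x=\bar x+\sum\theta_kh_k$ with $\bar x\in\mathrm{conv}X$. For $k\le6$ the constraints give $1/3\le\mu_k(x)\le14/15$. They also confine $p$ to a triangle that does not depend on $H$. Since $\pi(x)-\pi(\bar x)=H(\theta_7,\theta_8)$, a large enough $H$ forces $|\theta_7|,|\theta_8|<2/5$. Thus $0<\mu_k(x)<1$ for all eight blocks.

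The entries of $\bar x$ in block $k$ lie in $[0,1]$. If $\theta_k>0$, all entries of the integer vector $x$ in that block would be at least 1. If $\theta_k<0$, they would all be at most 0. Hence $\theta=0$, and $x=\bar x\in X$.

The polytope $W$ has a description by a number of inequalities bounded in terms of $N_0$ and $d$. Relax each of them by so little that no new grid point enters, which is possible by compactness. Their slacks form side groups of one variable each. Add a frame of one-variable groups for a simplex containing $W$ in its interior. With their slacks, the inequalities (6) give two more side groups and the floor. ∎

### 4.4 The lower bound

**Lemma 4.6.** *For every $\delta\in(0,1)$ and all sufficiently large $n$, some final system of dimension $n$ carries at least $(1-\delta)2^n$ points on one grid.*

*Proof.* Start from Lemma 4.5 with $r=2^{n-d}$. Each use of Lemma 4.3 or 4.4 keeps the number of points, halves the number of grids, and adds one to the dimension.

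Let $I$ consist of the groups that initially have one variable. There are at least three of them. Enlarge one of the three-variable side groups until Lemma 4.4 applies with this $I$, and remove it. Do the same with the other. Every group of $I$ now has four variables.

Next treat the remaining side groups one at a time, and the floor last. Enlarge each until it has as many variables as the frame, and remove it with $I$ equal to the frame. This produces a final system.

The number of operations so far is bounded in terms of $F$, so it is at most $n-d$ when $n$ is large. We then enlarge the floor until one grid remains, at which point the dimension is $n$. ∎

**Theorem 4.7.** $\lim_{n\to\infty}f(n)/2^n=1$.

*Proof.* Fix $0<\delta<1/2$. Take the system of Lemma 4.6, with grid $o+L$ and $N\ge(1-\delta)2^n$ points. Its space has coordinates $v=(y_1,\dots,y_{n-1},s)$, and $t=s+\sum y_j-\kappa$.

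Let $L$ have covolume $\nu^n$, and put $T=\mathrm{diag}(\lambda,\dots,\lambda,\lambda^{1-n})$. By Theorem 4.1, for large $\lambda$ and after an arbitrarily small change of $L$, we have $UTL=\nu\mathbb Z^n$ for a matrix $U$ as close to the identity as we wish. For $j<n$, the linear form $a_j(v)=\lambda^{-1}(UTv)_j$ is then close to $y_j$. We may therefore replace $y_j\ge0$ by $a_j\ge0$ and keep conditions 1 and 2.

The coordinates $\xi=\nu^{-1}UT(v-o)$ identify the grid with $\mathbb Z^n$. After an integer translation of $\xi$, the inequality $a_j\ge0$ is equivalent on the grid to $\xi_j\ge0$. Write $s=c\xi-s_0$ and $t=\gamma\xi-t_0$.

The direction of the $\xi_n$-axis is the common kernel of the $a_j$, which is close to the $s$-axis. So $c_n$ and $\gamma_n$ are non-zero and have the same sign. Replacing $\xi_n$ by $-\xi_n$ if necessary, both are positive.

Now replace the coordinate $\xi_n$ by $\xi_n-H\sum_{j<n}\xi_j+H'$. For a large integer $H$, all entries of $c$ and $\gamma$ become positive. For a large integer $H'$, the new coordinate is non-negative at all $N$ points. These points are then exactly the set (2), and they satisfy $c\xi>s_0$ and $\gamma\xi<t_0$. As $\gamma>0$, a small perturbation makes $c$ and $\gamma$ rational while preserving this set and the increasing chain.

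For large $n$, Theorem 2.4 gives $f(n)\ge(1-\delta)2^n-n$. Together with Theorem 2.2, this proves the claim. ∎

## 5 Concluding Remarks

Theorem 2.2 recovers the known values $f(1)=f(2)=1$. It is also attained in the first case left open in [5].

**Proposition 5.1.** $f(3)=3$.

*Proof.* Theorem 2.2 gives $f(3)\le3$. Consider the set
$$S=\{(x,y)\in\mathbb R^3_+\times\mathbb Z^3_+:\ x_1+x_2+x_3+33y_1+18y_2+85y_3\ge202,\ \ x\le(6,6,2)\}$$
and the inequality
$$\tfrac12x_1+\tfrac23x_2+x_3+20y_1+11y_2+51y_3\ge122. \tag{7}$$
A point of $S$ violating (7) would have $cy\ge188$ and $\gamma y\le121$. The table lists all such $y$, each with its cheapest feasible $x$.

| $y$ | $cy$ | $\gamma y$ | $x(cy)$ | left side of (7) |
|---|---|---|---|---|
| (0,1,2) | 188 | 113 | (6,6,2) | 122 |
| (1,4,1) | 190 | 115 | (6,6,0) | 122 |
| (0,6,1) | 193 | 117 | (6,3,0) | 122 |
| (6,0,0) | 198 | 120 | (4,0,0) | 122 |
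| (3,5,0) | 189 | 115 | (6,6,1) | 123 |
| (2,7,0) | 192 | 117 | (6,4,0) | $122\frac23$ |
| (1,9,0) | 195 | 119 | (6,1,0) | $122\frac23$ |
| (0,11,0) | 198 | 121 | (4,0,0) | 123 |

So (7) is valid. It is tight at the first four rows, and at the two points with $x=0$ and $y=(1,0,2)$ or $y=(3,1,1)$.

The form $2y_1+y_2+5y_3$ equals 11 at the first three of these six points and 12 at the last three. In an affine dependence, the multipliers therefore sum to zero on each triple. The pairs $(x_2,x_3)$ are affinely independent on the first triple and vanish on the second, so the multipliers of the first triple are zero. The second triple is not collinear. Hence the six points are affinely independent, and (7) defines a facet. ∎

Our argument gives no useful rate for the $o(1)$ term in (1), and we do not know whether $f(n)=2^n-2n+1$ for any $n\ge4$. The first open case is whether $f(4)=9$. Theorem 4.1 is used only qualitatively, so it also remains open whether $(1-o(1))2^n$ coefficients can occur when the capacities have encoding size polynomial in $n$.

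## References

[1] I. Aliev, P. M. Gruber, An optimal lower bound for the Frobenius problem, Journal of Number Theory 123 (2007) 71–79.

[2] G. Averkov, S. Keil, S. Weltge, The relaxation complexity of the standard simplex is logarithmic, arXiv:2606.11852, 2026.

[3] M. B. Bekka, M. Mayer, Ergodic Theory and Topological Dynamics of Group Actions on Homogeneous Spaces, Cambridge University Press, 2000.

[4] D. E. Bell, A theorem concerning the integer lattice, Studies in Applied Mathematics 56 (1977) 187–188.

[5] S. Dash, O. Günlük, L. A. Wolsey, The continuous knapsack set, Mathematical Programming 155 (2016) 471–496. Statement numbers refer to the version of December 18, 2014.

[6] J.-P. Doignon, Convexity in cristallographical lattices, Journal of Geometry 3 (1973) 71–85.

[7] A. Garber, On Helly number for crystals and cut-and-project sets, arXiv:1605.07881, 2016.

[8] R. E. Howe, C. C. Moore, Asymptotic properties of unitary representations, Journal of Functional Analysis 32 (1979) 72–96.

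[9] V. Kaibel, S. Weltge, Lower bounds on the sizes of integer programs without additional variables, Mathematical Programming 154 (2015) 407–425.

[10] U. H. Kortenkamp, J. Richter-Gebert, A. Sarangarajan, G. M. Ziegler, Extremal properties of 0/1-polytopes, Discrete & Computational Geometry 17 (1997) 439–448.

[11] T. L. Magnanti, P. Mirchandani, R. Vachani, The convex hull of two core capacitated network design problems, Mathematical Programming 60 (1993) 233–250.

[12] J. Marklof, The asymptotic distribution of Frobenius numbers, Inventiones Mathematicae 181 (2010) 179–207.

[13] J.-P. P. Richard, I. R. de Farias Jr., G. L. Nemhauser, Lifted inequalities for 0-1 mixed integer programming: Basic theory and algorithms, Mathematical Programming 98 (2003) 89–113.

[14] H. E. Scarf, An observation on the structure of production sets with indivisibilities, Proceedings of the National Academy of Sciences 74 (1977) 3637–3641.

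[15] L. A. Wolsey, H. Yaman, Continuous knapsack sets with divisible capacities, Mathematical Programming 156 (2016) 1–20.
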